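# A direct proof of the asymptotics of kernel M-estimators with long-memory errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a corrected form of the theorem of Beran, Ghosh and Sibbertsen on kernel M-estimators with Gaussian subordinated long-memory errors. Consistency, bias, variance, integrated mean square error, optimal bandwidth and limit distribution all follow from one inequality for the slope of the estimating function. The kernel has bounded variation. The score satisfies a local smoothness condition, need not be monotone, and may have any Hermite rank. Examples show that the original statement needs corrected constants and exponents, two further terms, a convention for samples without a suitable solution, and bandwidth conditions for uniform consistency, the bias and the centring of the limit.

## 1 Introduction

Suppose that a trend $g\in C^3[0,1]$ is observed through

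$$y_i=g(t_i)+\epsilon_i,\qquad \epsilon_i=G(Z_i),\qquad t_i=i/n,\qquad i=1,\dots,n, \tag{1}$$

where $G$ is measurable and $(Z_i)$ is a stationary standard Gaussian sequence with long memory. Given a kernel $K$, a bandwidth $b=b_n$ and a measurable score $\psi$, one estimates $g(t)$ by solving

$$\sum_{i=1}^n K\Big(\frac{t_i-t}{b}\Big)\psi(y_i-\theta)=0 \tag{2}$$

for $\theta$. The choice $\psi(x)=x$ gives the linear kernel smoother, while a bounded $\psi$ limits the effect of outliers.

Csörgő & Mielniczuk (1995) study linear smoothers under long memory. Beran (1991) and Koul & Surgailis (1997) treat M-estimators of a constant location, and Wu (2007) obtains Bahadur representations in linear models. The asymptotic theory of (2) is Theorem 1 of Beran, Ghosh & Sibbertsen (2000), referred to below as BGS. Beran, Feng, Ghosh & Sibbertsen (2002) consider its local polynomial counterpart.

The only proof of that theorem known to us is the outline in BGS. It obtains consistency by reference to earlier arguments, expands (2), and writes the estimation error as a ratio of random sums plus a remainder. To complete it, one needs a separate consistency proof, control of the random denominator, and moment bounds for the remainder.

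The purpose of this note is to replace these three tasks by one observation: *a function with slope close to $-1$ vanishes close to its value at the origin.* We apply it to the estimating function, with the origin placed at the zero of its expectation. The slope condition fails only with probability $O(1/(nb))$, whatever the strength of the memory. Existence, consistency and a linear approximation in mean square are thus obtained together. No random sum is inverted, and no reduction principle for empirical processes (Dehling & Taqqu 1989) is needed.

The ingredients are classical. Locating a root by a change of sign goes back to Cramér (1946) and Huber (1964). The Hermite variance bound is that of Taqqu (1975). Truncation of Hermite expansions is used by Breuer & Major (1983), and together with hypercontractivity by, for instance, Milesis & Zheng (2026). Bai & Taqqu (2018) explain why a shift destroys a Hermite rank above one, which is the effect behind the term $W$ below.

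The theorem is not true exactly as printed in BGS. We prove all six of its parts in corrected form, and list the changes at the end of Section 2. All comparisons refer to the version of July 2000.

## 2 Asymptotic results

Fix $0<\Delta<\frac12$ and put $T=[\Delta,1-\Delta]$. Let $Z$ be standard normal, $\epsilon=G(Z)$, and let $H_j$ be the orthonormal Hermite polynomials. Write

$$N=nb,\qquad \rho=N^{d-1/2},\qquad x_i=\frac{t_i-t}{b},\qquad w_i=\frac{K(x_i)}{\sum_l K(x_l)},\qquad S(f)=\sum_i w_if(\epsilon_i),$$

$$\omega_h(y)=\sup_{-h\le u<v\le h}\Big|\frac{\psi(y+v)-\psi(y+u)}{v-u}-\psi'(y)\Big|.$$

**Assumptions:**

- (A1) $\gamma(l)=\operatorname{cov}(Z_i,Z_{i+l})\sim C_Z|l|^{2d-1}$, where $C_Z>0$ and $0<d<\frac12$.
- (A2) $K\ge0$ is symmetric, has bounded variation and integral one, and vanishes outside $[-1,1]$.
- (A3) $b\to0$ and $nb\to\infty$.
- (A4) $\psi'(\epsilon)$ exists almost surely, $\psi(\epsilon)$ and $\psi'(\epsilon)$ are square integrable, $E\psi(\epsilon)=0$, and $\lambda=E\psi'(\epsilon)\ne0$.
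- (A5) For some $\delta>0$, $C$ and $\mu$, we have $E[\omega_h(\epsilon)+\omega_h^2(\epsilon)]\le Ch$ for $0<h\le\delta$, and
$$\Lambda(u):=E\psi(\epsilon+u)=\lambda u+\tfrac12\mu u^2+o(u^2)\qquad(u\to0).$$

The conditions of BGS on $\psi$, with their derivative bounds read as local envelopes, imply (A4) and (A5) with $\mu=E\psi''(\epsilon)$. Huber's function is also covered if the errors have a continuous density near its corners. Both facts are checked in Section 3.2.

Let $m$ be the Hermite rank of $\psi\circ G$. Let $k$ be the smaller of $m$ and the Hermite rank of $\psi'\circ G-\lambda$, the zero function having infinite rank. Put

$$c_m=E[\psi(\epsilon)H_m(Z)],\qquad \kappa=E[\psi'(\epsilon)H_k(Z)],\qquad \alpha=m(1-2d),$$

$$I(K)=\int_{-1}^1x^2K(x)\,dx,\qquad B(t)=\tfrac12 I(K)\Big[g''(t)+\frac{\mu}{\lambda}g'(t)^2\Big].$$

Thus $\rho^{2m}=(nb)^{-\alpha}$, and $\alpha<1$ means $d>\frac12(1-1/m)$. In that case define

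$$\begin{aligned}
V&=\frac{c_m^2C_Z^m}{\lambda^2}\int_{-1}^1\!\int_{-1}^1K(x)K(y)|x-y|^{-\alpha}\,dx\,dy,\\
W&=\frac{\kappa^2C_Z^k}{\lambda^2}\int_{-1}^1\!\int_{-1}^1xyK(x)K(y)|x-y|^{k(2d-1)}\,dx\,dy.
\end{aligned}$$

Equation (2) may have several solutions or none, so a choice has to be made. Fix $0<\eta\le\delta/2$ with $E\omega_{2\eta}(\epsilon)\le|\lambda|/4$. If (2) has exactly one solution in $(g(t)-\eta,g(t)+\eta)$, this solution is $\hat g(t)$. Otherwise $\hat g(t)$ may be any measurable choice, for example zero, such that

$$|\hat g(t)|\le S(f_0)\quad\text{for a fixed }f_0\ge0\text{ with }Ef_0^2(\epsilon)<\infty. \tag{3}$$

The ordinary linear smoother is of this form, and so is Huber's estimator when $E\epsilon^2<\infty$ (Section 3.2).

**Theorem 1** *Assume (A1)–(A5). The following statements hold, with remainders uniform in $t\in T$. In parts 3–6, assume also that $d>\frac12(1-1/m)$.*

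1. *Uniform consistency: $\hat g(t)$ solves (2) with probability $1-O(1/N)$, and $\sup_{T}E[\hat g(t)-g(t)]^2\to0$. If $nb^2\to\infty$, then with probability tending to one $\hat g(t)$ solves (2) for all $t\in T$, and $\sup_T|\hat g(t)-g(t)|\to0$ in probability.*

2. *Bias:*
$$E[\hat g(t)-g(t)]=b^2B(t)+o(b^2)+O(b\rho+\rho^2).$$
*The whole remainder is $o(b^2)$ if $\rho=o(b)$.*

3. *Variance: With $s=\rho^m+b\rho^k+b^{2-2/m}\rho$,*
$$\operatorname{var}\hat g(t)=V\rho^{2m}+Wg'(t)^2b^2\rho^{2k}+o(s^2).$$
*For $m=1$ this says that $(nb)^{1-2d}\operatorname{var}\hat g(t)\to V$.*

4. *IMSE:*
$$\int_TE[\hat g(t)-g(t)]^2dt=b^4\!\int_TB^2+(1-2\Delta)V\rho^{2m}+Wb^2\rho^{2k}\!\int_Tg'^2+o(b^4+\rho^{2m}+b^2\rho^{2k}).$$
*If $2k>m$, in particular if $m=1$, then $b^2\rho^{2k}=o(b^4+\rho^{2m})$ and the third term can be omitted.*

5. *Optimal bandwidth: Let $\int_TB^2>0$. If $2k>m$, the asymptotic IMSE is minimized by*
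$$b_{opt}=\Big[\frac{\alpha(1-2\Delta)V}{4\int_TB^2}\Big]^{1/(4+\alpha)}n^{-\alpha/(4+\alpha)}.$$
*If $2k\le m$, it is minimized by the unique solution $b$ of*
$$4b^4\!\int_TB^2+\{2-k(1-2d)\}Wb^2\rho^{2k}\!\int_Tg'^2=\alpha(1-2\Delta)V\rho^{2m}.$$

6. *Asymptotic distribution: If $b^2=O(\rho^m)$ and $b\rho^k=o(\rho^m)$, then for fixed $t\in T$*
$$\rho^{-m}[\hat g(t)-g(t)-b^2B(t)]\ \xrightarrow{d}\ \frac{c_m}{\lambda}\int_0^2K(x-1)\,d\mathcal Z_m(x).$$
*Here $\mathcal Z_m$ is the Hermite process of order $m$ with covariance $C_Z^m\int_0^x\int_0^y|u-v|^{-\alpha}du\,dv$. The second condition follows from the first if $2k>m$, and $b^2B(t)$ can be omitted if $b^2=o(\rho^m)$. For $m=1$ the limit is $N(0,V)$, and $\rho^{-1}[\hat g(t)-E\hat g(t)]$ has this limit for every bandwidth satisfying (A3).*

If $G(x)=x$, differentiation of the normal density gives $\lambda=\Lambda'(0)=E[Z\psi(Z)]$. Hence $m=1$ and $c_1=\lambda$, and we recover the conclusion of BGS that the limit does not depend on $\psi$.

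**Corollary 1** *Under (A1)–(A5) with $G(x)=x$, the variable $(nb)^{1/2-d}C_Z^{-1/2}[\hat g(t)-E\hat g(t)]$ is asymptotically centred normal with variance $\int_{-1}^1\int_{-1}^1K(x)K(y)|x-y|^{2d-1}dx\,dy$. If $b^2=o(\rho)$, then $E\hat g(t)$ may be replaced by $g(t)$.*

The differences from the statement in BGS are as follows. The examples are given in Section 3.2.

- The double integral extends over $[-1,1]^2$, and the variance term of the IMSE contains the factor $(1-2\Delta)c_m^2C_Z^m$.
- For $m\ge2$ the variance exponent is $m(2d-1)$ instead of $2d-1$, as the linear smoother with $G=H_m$ already shows. Correcting the exponent is not enough, since the term with $W$ can dominate (Example 1).
- The bias contains a term in $\mu$, which vanishes for odd $\psi$ and symmetric errors. Neither this term nor the condition $\rho=o(b)$ can be dropped in general (Example 2).
- Uniform consistency can fail for $b=n^{-\beta}$ with any $\beta\in(\frac12,1)$ (Example 3).
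- Centring at $g(t)$ requires a negligible bias. The limit is a kernel-weighted integral of the Hermite process. It has the law of a multiple of $\mathcal Z_m(1)$ if $m=1$ or $K$ is rectangular.
- BGS state no regularity condition on $K$. One is needed, since changing $K$ on a countable set can alter (2) without altering any integral. They also leave $\hat g(t)$ undefined when (2) has no solution (Example 4).

For $m=1$, bandwidths of the order of $b_{opt}$ satisfy the conditions of parts 1, 2 and 6, the last with the centring displayed there.

## 3 Appendix

### 3.1 Proof of Theorem 1

We write $\|\cdot\|_p$ for the $L^p$ norm. Besides the identity $E[H_j(Z_i)H_{j'}(Z_l)]=1_{\{j=j'\}}\gamma(i-l)^j$, we use two standard results.

- *Hypercontractivity* (Nelson 1973; Janson 1997, Chapter 5). If $P$ is a polynomial of degree at most $j$ in jointly Gaussian variables and $p\ge2$, then $\|P\|_p\le C_{p,j}\|P\|_2$.
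- *The non-central limit theorem* (Dobrushin & Major 1979; Taqqu 1979). Under (A1) with $\alpha<1$, the finite-dimensional distributions of $N^{-1}\rho^{-m}\sum_{1\le i\le Nx}H_m(Z_i)$ converge to those of $\mathcal Z_m(x)$. This is needed only in part 6, and only for $m\ge2$.

Dividing $\psi$ by $\lambda$, we assume that $\lambda=1$. Throughout, $n$ is large, estimates are uniform in $t\in T$, and kernel sums run over $|x_i|\le1$. Since $K$ is symmetric and of bounded variation, comparison of sums with integrals gives

$$\sum K(x_i)=N+O(1),\qquad\sum w_ix_i=O(1/N),\qquad\sum w_ix_i^2=I(K)+O(1/N).$$

**Lemma 1** *Let $U=\sum v_if_i(Z_i)$, where the constants $v_i$ are $O(1/N)$ and vanish outside $O(N)$ consecutive indices, $Ef_i(Z)=0$, and $\max_i\|f_i(Z)\|_2=O(1)$. Then:*

*(a) Let $j(1-2d)<1$. If all $f_i$ have Hermite rank at least $j$, then $\|U\|_2=O(\rho^j)$. If all have rank greater than $j$, then $\|U\|_2=o(\rho^j)$.*

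*(b) For fixed $\tau>0$, $E(|U|-\tau)_+^2=O(1/N)$. Hence $P(|U|>2\tau)=O(1/N)$.*

*(c) For any random variable $0\le\xi\le1$, $\|\xi U\|_2\le C\|\xi\|_4\|U\|_2+O(N^{-1/2})$.*

**Proof.** If all ranks are at least $j$, the Hermite expansion gives $|Ef_i(Z_i)f_l(Z_l)|\le C|\gamma(i-l)|^j$. Therefore

$$\|U\|_2^2\le\frac CN\sum_{1\le l\le N}l^{-j(1-2d)},$$

which proves (a). Now fix $j$ with $j(1-2d)>1$. Write $U=U_1+U_2$, where $U_1$ collects the Hermite terms of degree below $j$. The last display gives $\|U_2\|_2=O(N^{-1/2})$, and hypercontractivity gives $\|U_1\|_p\le C_p\|U\|_2=O(\rho)$. Since $\rho^{2j}\le1/N$, (b) and (c) follow from

$$(|U|-\tau)_+\le\tau^{1-j}|U_1|^j+|U_2|,\qquad\|\xi U\|_2\le\|\xi\|_4\|U_1\|_4+\|U_2\|_2.\qquad\square$$

**The centre.** Near zero, $\Lambda(u)$ is continuous and has the sign of $u$. So there is a number $\theta_0$, lying between the smallest and largest $g(t_i)$ in the window, such that

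$$\sum w_i\Lambda(a_i)=0,\qquad a_i=g(t_i)-\theta_0.$$

With $L=1+2\sup|g'|$, both $|a_i|$ and $|\theta_0-g(t)|$ are at most $Lb$. Expansion of $\Lambda$ and $g$ turns this equation into

$$\theta_0-g(t)=\tfrac12b^2g''(t)I(K)+\tfrac12\mu\sum w_ia_i^2+o(b^2)+O(b/N).$$

The right side is $o(b)$. This gives the first of the following relations, and substituting it back gives the second:

$$a_i=bg'(t)x_i+o(b),\qquad\theta_0-g(t)=b^2B(t)+o(b^2)+O(b/N). \tag{4}$$

Now put

$$F(u)=\sum w_i\psi(\epsilon_i+a_i-u),\qquad Y=F(0).$$

Then $\theta_0+u$ solves (2) exactly when $F(u)=0$, and $EY=0$. With $f_1=|\psi'|+\omega_\delta$ we have

$$|\psi(\epsilon_i+a_i)-\psi(\epsilon_i)|\le Lbf_1(\epsilon_i). \tag{5}$$

Hence Lemma 1 applies to $Y$ after centring its terms. In particular $\|Y\|_2=O(\rho)$.

**Lemma 2** *We have $\hat g(t)=\theta_0+Y+R$, where*

$$E|R|=O(b\rho+\rho^2),\qquad\|R\|_2\le o(1)\|Y\|_2+O(N^{-1/2}).$$

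**Proof.** Let $D(h)=|S(\psi')-1|+S(\omega_h)$, which is nondecreasing in $h$. By the definition of $\omega_h$,

$$|F(v)-F(u)+(v-u)|\le D(h)\,|v-u|\qquad\text{for }|u|,|v|\le h-Lb. \tag{6}$$

Since $E\omega_{2\eta}(\epsilon)\le\frac14$, Lemma 1(b) shows that the event

$$A=\{D(2\eta)\le\tfrac12,\ |Y|\le\eta/4\}$$

has $P(A^c)=O(1/N)$.

Let $Lb<\eta/2$. On $A$, the function $F$ is continuous on $[-3\eta/2,3\eta/2]$ with difference quotients at most $-\frac12$. It therefore has exactly one zero $\hat u$ there, and $|\hat u|\le2|Y|\le\eta/2$. Consequently $\hat g(t)=\theta_0+\hat u$. Taking $u=0$ and $v=\hat u$ in (6) gives

$$|R|1_A\le\xi|Y|,\qquad\text{where }\xi=2D(2|Y|+Lb)1_A\le1.$$

To bound $D$ at this random argument, put $h_j=2^{-j}\delta$ and

$$X=|S(\psi')-1|+\sum_{j\ge0}|S(\omega_{h_j})-E\omega_{h_j}(\epsilon)|.$$

By Lemma 1(a) and (A5), $\|X\|_2\le C\rho(1+\sum h_j^{1/2})=O(\rho)$. Rounding $h$ up to the nearest $h_j$ shows that $D(h)\le X+Ch$ for all $0<h\le\delta$. Thus $\|\xi\|_2=O(b+\rho)$, and $\|\xi\|_4\le\|\xi\|_2^{1/2}\to0$. The two asserted bounds for $R1_A$ now follow from the Cauchy–Schwarz inequality and Lemma 1(c), respectively.

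On $A^c$, (3) and (5) give $|R|\le S(f)$ with $f=C+f_0+f_1+|\psi|$. Hence $|R|\le C+(|S(f)-Ef(\epsilon)|-1)_+$ there, and Lemma 1(b) yields $E[R^21_{A^c}]=O(1/N)$. By the Cauchy–Schwarz inequality, also $E[|R|1_{A^c}]=O(1/N)=O(\rho^2)$. $\square$

**Part 1.** The first two assertions follow from $P(A^c)=O(1/N)$ and Lemma 2. Now let $nb^2\to\infty$. We claim that

$$\sup_{t\in T}|S(f)-Ef(\epsilon)|\to0\quad\text{in probability whenever }Ef^2(\epsilon)<\infty.$$

Here, as in the theorem, outer probability is understood if a supremum is not measurable.

We may take $f\ge0$. Fix $0<\tau<1$ and cover $\{1,\dots,n\}$ by $O(1/b)$ consecutive blocks of length $\ell=\lceil\tau N\rceil$. By Lemma 1(b), all block averages of $f(\epsilon_i)$ are within $\tau$ of $Ef(\epsilon)$, except with probability $O(1/(Nb))\to0$. Replacing the weights in each block by their maximum or minimum bounds $S(f)$ from above or below. It changes the total weight by at most $\ell\sum_{i\in\mathbb Z}|w_{i+1}-w_i|\le C\tau$. So outside the exceptional event $|S(f)-Ef(\epsilon)|\le C\tau$ for all $t$, with $C$ independent of $\tau$. This proves the claim.

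Apply the claim to $\psi$, $\psi'$, $\omega_{2\eta}$ and $f_1$. By (5), $\sup_T|Y|\to0$ in probability, and with probability tending to one $A$ occurs for all $t$. On that event $\hat g(t)$ solves (2) and $|\hat g(t)-g(t)|\le Lb+2|Y|$.

**Part 2.** Combine (4), $EY=0$ and the bound for $E|R|$, noting that $b/N\le\rho^2$.

**Part 3.** From now on $\alpha<1$, so that $N^{-1/2}=o(\rho^m)$. Let $r_i=\psi(\epsilon_i+a_i)-\psi(\epsilon_i)-a_i\psi'(\epsilon_i)$. Since $EY=0$,

$$Y=S(\psi)+\sum w_ia_i[\psi'(\epsilon_i)-1]+\sum w_i(r_i-Er_i).$$

We have $|r_i|\le Lb\,\omega_{Lb}(\epsilon_i)$, so (A5) gives $\|r_i\|_p=O(b^{1+1/p})$ for $1\le p\le2$. By Hölder's inequality with $p=1+1/m$, the Hermite coefficients of $r_i$ of degree at most $m$ are $o(b^{2-2/m})$. Lemma 1(a) then shows that the last sum is $o(b^{2-2/m}\rho)+o(\rho^m)$ in $L^2$. It also removes the Hermite terms of degree above $m$ from the first sum and those of degree above $k$ from the second. With (4) and Lemma 2 we obtain, in $L^2$,

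$$\hat g(t)-\theta_0=c_m\sum w_iH_m(Z_i)+\kappa g'(t)\,b\sum w_ix_iH_k(Z_i)+o(s). \tag{7}$$

For $j\le m$ and $f$ of bounded variation on $[-1,1]$,

$$\rho^{-2j}\operatorname{var}\Big(\frac1N\sum f(x_i)H_j(Z_i)\Big)=\frac1{N^2}\sum_{i,l}f(x_i)f(x_l)\Big[\frac{\gamma(i-l)}{\rho^2}\Big]^j\longrightarrow C_Z^j\int_{-1}^1\!\int_{-1}^1\frac{f(x)f(y)}{|x-y|^{j(1-2d)}}\,dx\,dy. \tag{8}$$

Indeed, the pairs with $|x_i-x_l|\le\tau$ contribute $O(\tau^{1-j(1-2d)})$, and by (A1) the others form, up to $o(1)$, a Riemann sum.

The two sums in (7) are uncorrelated if $k<m$, and the second term is $o(\rho^m)$ if $k=m$. So part 3 follows from (8) with $f(x)=K(x)$ and $f(x)=xK(x)$.

**Parts 4 and 5.** By (4) and (7), the bias is $b^2B(t)+o(b^2+s)$. Add its square to the variance and integrate over $T$. The remainder has the stated form because

$$b^{2-2/m}\rho=(b^2)^{1-1/m}(\rho^m)^{1/m}\le b^2+\rho^m.$$

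If $2k>m$, then $b\rho^k=o(b\rho^{m/2})=o(b^2+\rho^m)$. Part 5 follows by differentiating the leading terms in $\log b$. The left side of the resulting equation increases from $0$ to $\infty$ and the right side decreases, so the solution is unique and is the minimizer.

**Part 6.** Under the stated conditions $s=O(\rho^m)$. By (4) and (7), it remains to find the limit of $N^{-1}\rho^{-m}\sum K(x_i)H_m(Z_i)$. If $K$ is replaced by a step function, the limit is given by stationarity and the non-central limit theorem. A function of bounded variation is a uniform limit of step functions. By (8), a uniform error $\tau$ in $K$ changes the normalized sum by $O(\tau)$ in $L^2$, and the same holds for the limiting integral. Letting $\tau\to0$ proves the convergence.

For $m=1$, (7) gives $\hat g(t)-E\hat g(t)=c_1\sum w_iZ_i+o(\rho)$ in $L^2$ for every bandwidth, and the sum is Gaussian. This completes the proof of Theorem 1. $\square$

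### 3.2 Scope of the assumptions and examples

Nothing in this subsection is used in the proof above.

**The conditions of BGS.** BGS assume that $|\psi(y+u)-\psi(y)|\le c$ for small $u$, and that $\psi''$ and $\psi'''$ have bounds $M_2$ and $M_3$ with finite expectation. Their proof evaluates derivatives at intermediate points of a Taylor expansion. We therefore read these bounds as

$$\sup_{|u|\le\delta}|\psi^{(j)}(\epsilon+u)|\le M_j,\qquad EM_j<\infty,\qquad j=2,3.$$

Derivatives that exist only almost everywhere would not suffice: for $\psi(x)=x+\operatorname{sign}x$ and Gaussian errors, $E\psi'(\epsilon)$ is not the slope of $\Lambda$.

The bound $M_2$ gives $E\omega_h(\epsilon)\le hEM_2$ and, by dominated convergence, the expansion of $\Lambda$. Next let $|u|\le\delta$ and $0<r\le\delta$. Taylor's formula with steps $r/2$ and $r$ from $u$ in the direction of the origin gives Landau's inequality

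$$r|\psi'(\epsilon+u)|+r^2|\psi''(\epsilon+u)|\le C(c+r^3M_3).$$

With $r=\delta(1+M_3)^{-1/3}$ we get $|\psi'(\epsilon+u)|\le C(1+M_3)^{1/3}$ and $|\psi''(\epsilon+u)|\le C(1+M_3)^{2/3}$. Hence $\psi'(\epsilon)\in L^2$ and $\omega_h^2(\epsilon)\le Ch(1+M_3)$. The remaining requirements in (A4) are assumptions of BGS.

**Huber's function.** If the corners are at $\pm c$, then $\omega_h(\epsilon)\le1\{||\epsilon|-c|\le h\}$. If $\epsilon$ has a continuous density near $\pm c$, then also $\Lambda'(u)=P(|\epsilon+u|<c)$ is continuously differentiable near zero, and (A5) holds.

**Monotone scores.** Let $\psi$ be continuous and nondecreasing. The solutions of (2) form an interval, so any measurable choice of solution qualifies as $\hat g(t)$ once it satisfies (3).

If the slope of $\psi$ is bounded away from zero, (3) follows from $|\hat g(t)-\theta_0|\le C|Y|$ and (5). Suppose instead that $\psi$ is bounded. It takes both signs by (A4) and (A5), so at a solution $\theta$ with $|\theta|$ large, the observations with $|y_i|>|\theta|/2$ carry a fixed positive share of the weight. Thus $|\theta|\le C(1+\sum w_i|y_i|)$, and (3) holds if $E\epsilon^2<\infty$.

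The following examples satisfy all assumptions of BGS. In the first three, (2) has a unique solution, so no other choice of solution is available.

**Example 1 (the term with $W$).** Let $\psi=\arctan$ and $d>\frac14$. Let $G=0$ on $(-\infty,0]$, $G=1$ on an interval $(z_1,z_2)\subset(0,\infty)$ of Gaussian measure $\frac14$, and $G=-1$ elsewhere. By sliding the interval we can arrange that $E[ZG(Z)]=0$. Since $E[(Z-z_1)(Z-z_2)G(Z)]<0$, we have $m=2$. On the other hand $\psi'(G(z))=1-\frac12 1_{\{z>0\}}$, so $k=1$ and $\kappa\ne0$. As $|x-y|^{2d-1}$ is strictly positive definite, $W>0$. If $g'(t)\ne0$ and $\rho=o(b)$, the variance has order $b^2\rho^2$, which exceeds $\rho^4$.

**Example 2 (bias).** Let $G(z)=z$ and $\psi(x)=x+\frac12(\cos x-q)$, where $q=E\cos Z=e^{-1/2}$. Then $\lambda=1$ and $\mu=-q/2\ne0$, so the additional term in $B$ is present.

Now take $g=0$ and put $\bar Z=\sum w_iZ_i$. Taking expectations in (2) gives

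$$2E\hat g=E[S(\cos)(\cos\hat g-1)]+E[S(\sin)\sin\hat g].$$

By (7) and Lemma 1(a), $\hat g=\bar Z+o(\rho)$ and $S(\sin)=q\bar Z+o(\rho)$ in $L^2$. Moreover $S(\cos)$ is bounded and tends to $q$ in probability, and $\bar Z$ is Gaussian with variance asymptotic to $V\rho^2$. Hence $E\hat g\sim qV\rho^2/4$. This is $o(b^2)$ only if $\rho=o(b)$.

**Example 3 (uniform consistency).** Let $\psi(x)=x$, let $K$ be rectangular, and let $b=n^{-\beta}$ with $\frac12<\beta<1$. Choose $2<p<1/(1-\beta)$, and let $G(z)$ be $\exp\{z_+^2/(2p)\}$ minus its mean, so that $E\epsilon^2<\infty$. For a stationary standard Gaussian sequence with $\gamma(l)\log l\to0$, the maximum of $n$ terms divided by $\sqrt{2\log n}$ tends to one in probability (Berman 1964). So the largest $\epsilon_i$ with $t_i\in T$ is $n^{1/p+o_P(1)}$, which is of larger order than $N=n^{1-\beta}$. Since $G$ is bounded below, $\sup_T\hat g(t)\to\infty$ in probability.

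**Example 4 (no solution).** Let $G(z)=z$ and $\psi(x)=1-ce^{-(x-1)^2}$, with $c$ chosen so that $E\psi(Z)=0$. If $n$ is large and the observations are sufficiently far apart, the left side of (2) is positive for every $\theta$. This event has positive probability.
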